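\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NC}{$\mathcal{NC}$}
\newcommand{\OB}{\mathcal{OB}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ls}{\lambda_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Hess}{Hess}

\title{Neural Collapse with Normalized Features in the Minimal Dimension:\\ A Sharp Temperature Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

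\begin{abstract}
We study the cross-entropy loss for $K$ classes when features and classifiers are free unit vectors in $\R^d$ and the logits are multiplied by a temperature parameter $\tau$. For balanced classes, Yaras, Wang, Zhu, Balzano and Qu showed that the landscape is benign if $d>K$ and $\tau$ is below about $2d$. They conjectured that neither condition is needed. We treat $d=K-1$, the smallest dimension in which neural collapse is possible, and find a phase transition. For $K\ge100$, the balanced landscape is benign for every sample size if and only if $\tau\le K-1$. Above this threshold, for every $K\ge3$, any sufficiently small fraction of the samples is exactly the set misclassified by some local minimizer. For $K\ge3$ and $d\ge2$, we also show that the landscape is benign for all temperatures and all class sizes if and only if $d\ge K$. The conjecture on the temperature is therefore true, and the conjecture on the dimension is false.
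\end{abstract}

\section{Introduction}

Late in training, the last layer of a deep classifier tends to a rigid geometry, which Papyan, Han and Donoho \cite{papyan} named \emph{neural collapse} (\NC). For unit-norm features and classifiers it has three parts:
\begin{itemize}[leftmargin=*]
\item \textbf{(NC1)} All samples of a class have the same feature.
\item \textbf{(NC2)} The $K$ class features form a simplex equiangular tight frame (ETF): their pairwise inner products equal $-1/(K-1)$.
\item \textbf{(NC3)} Each classifier equals the feature of its class.
\end{itemize}
Such a configuration exists in $\R^d$ exactly when $d\ge K-1$. Whether local search can be relied on to find it is usually studied in the \emph{unconstrained feature model} (UFM) \cite{mixon,fang}, where the features are optimization variables. For the normalized cross-entropy (CE) loss with balanced classes, Yaras et al.\ \cite[Theorem 3.2]{yaras} proved that every critical point is an \NC\ solution or a strict saddle, provided that
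\begin{equation}\label{eq:old}
d>K\qquad\text{and}\qquad \tau<\frac{2(d-2)}{1+(K\bmod 2)/K}.
\end{equation}
They conjectured that the bound on $\tau$ can be removed, and that the landscape remains benign for $d\ll K$.

\paragraph{Motivations \& contributions.}
We ask how far \eqref{eq:old} can be relaxed. The answer has three regimes.
\begin{itemize}[leftmargin=*]
\item \emph{For $d=K-1$ there is a sharp threshold.} This is our main result (Theorem~\ref{thm:main}). For $K\ge100$ balanced classes, the landscape is benign for every sample size exactly when $\tau\le K-1$. For larger $\tau$, features can be trapped opposite their own classifiers.
\item \emph{For $d\ge\max\{K,3\}$ no other condition is needed.} The temperature and the class sizes are arbitrary (Theorem~\ref{thm:general}). The same analysis gives NC1 at all second-order critical points, for any number of classes, when $d\ge3$ and $\tau\le(d-1)/2$.
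\item \emph{For every $2\le d<K$ there can be spurious local minimizers} (Theorem~\ref{thm:low}). For $d=2$ and odd $K$ they occur with balanced classes, which refutes the conjecture on $d\ll K$.
\end{itemize}

\paragraph{Prior arts and related works on \NC.}
The global minimizers of the norm-constrained CE loss were identified in \cite{lu,graf,fang,yaras}. The closest landscape result is \eqref{eq:old}. With weight decay in place of normalization, Zhu et al.\ \cite{zhu} and Zhou et al.\ \cite{zhou} proved benign landscapes for $d>K$, and Gu and Shen \cite{gu} reached $d=K$. Behnia and Thrampoulidis \cite{behnia} studied the local minima of the supervised contrastive loss. For $d<K-1$, Jiang et al.\ \cite{jiang} described the global minimizers as $\tau\to\infty$, and Alcala et al.\ \cite{alcala} analyzed the range $d+2\le K\le2d$. We know of no earlier landscape theorem for the normalized CE loss at $d=K-1$.

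We borrow several ideas. Rank-deficient second-order critical points are certified as in the Burer--Monteiro literature \cite{journee,bvb}. Gu and Shen \cite{gu} saved one dimension by using that the entries of the CE gradient sum to zero. Averaging the Hessian over random tangent directions is a technique from synchronization problems \cite{mei,mcrae}. Our imbalanced examples build on the minority collapse of Fang et al.\ \cite{fang}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $e_k$ for the standard basis vectors, $\one$ for the all-ones vector, and $[K]=\{1,\dots,K\}$. The oblique manifold $\OB(d,K)$ consists of the $d\times K$ matrices with unit columns. For a probability vector $q$, $\Ent(q)$ is its entropy and $\Var_q(x)$ is the variance of $x_j$ when $j\sim q$. Relative entropy is denoted by $\KL$. Logarithms are natural.

\section{Nonconvex Formulation on the Product of Spheres}

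There are $N$ samples with labels $y_i\in[K]$, where $K\ge2$, and class $k$ has $n_k\ge1$ samples. The classes are \emph{balanced} if every $n_k$ equals $n$. For $\tau>0$, the problem of \cite{yaras} is
\begin{equation}\label{eq:f}
\min_{W\in\OB(d,K),\ H\in\OB(d,N)} f(W,H):=\frac1N\sum_{i=1}^N\cL_{y_i}(W,h_i),
\qquad \cL_k(W,h):=\log\sum_{j=1}^Ke^{\tau\ip{w_j-w_k}{h}}.
\end{equation}
A \emph{second-order critical point} (SOCP) has zero Riemannian gradient and positive semidefinite Riemannian Hessian. The landscape is \emph{benign} if every SOCP is a global minimizer. Equivalently, every critical point that is not a global minimizer has a direction of negative curvature. A local minimizer that is not global is \emph{spurious}.

\paragraph{Riemannian derivatives.}
Let $p_i\in\R^K$ be the softmax of $\tau W^\top h_i$, and let $m_i=1-p_{i,y_i}>0$ be its mass on the wrong labels. Let $q_i$ be $p_i$ conditioned on a wrong label, so that $q_{i,y_i}=0$. Let $R\in\R^{K\times N}$ have columns $e_{y_i}-p_i=m_i(e_{y_i}-q_i)$. Note that $\one^\top R=0$.

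The loss is a convex function of $W^\top H$ with gradient $-\frac\tau NR$. Hence $(W,H)$ is critical exactly when
\begin{equation}\label{eq:crit}
HR^\top=WA,\qquad WR=HB
\end{equation}
for diagonal matrices $A=\diag(a_k)$ and $B=\diag(m_i\lambda_i)$. In that case $\tr A=\ip{R}{W^\top H}=\tr B$, and the second equation reads
\begin{equation}\label{eq:lambda}
w_{y_i}-Wq_i=\lambda_ih_i .
\end{equation}
For a tangent direction $\Delta=(\dot W,\dot H)$, meaning $\dot w_k\perp w_k$ and $\dot h_i\perp h_i$, the form $Q(\Delta)=\frac N\tau\Hess f[\Delta,\Delta]$ is given by \cite[Section 2.2]{yaras}
\begin{equation}\label{eq:Q}
Q(\Delta)=\tau\sum_i\Var_{p_i}\big(\dot W^\top h_i+W^\top\dot h_i\big)-2\ip{R}{\dot W^\top\dot H}+\sum_ka_k\|\dot w_k\|^2+\sum_im_i\lambda_i\|\dot h_i\|^2 .
\end{equation}
At a critical point we call sample $i$ \emph{regular} if $\lambda_i>0$ and \emph{trapped} if $\lambda_i<0$. We denote these two sets by $\cG$ and $\cT$. A trapped feature could lower its loss by moving into the unit ball, but normalization forbids this.

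\section{Main Theoretical Analysis}

For balanced classes and $d\ge K$, the global minimizers of \eqref{eq:f} are exactly the \NC\ solutions \cite[Theorem 3.1]{yaras}. These span $K-1$ dimensions, so the inclusion $\R^{K-1}\subset\R^K$ gives the same statement for $d=K-1$. Our results concern the remaining critical points.

\subsection{Global Landscape for Arbitrary Class Sizes}

\begin{theorem}[Arbitrary Class Sizes]\label{thm:general}
Let $d\ge3$, and let the class sizes be arbitrary.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $d\ge K$, the landscape is benign for every $\tau>0$.
\item If $\tau\le(d-1)/2$, every SOCP satisfies NC1, whatever the value of $K$. If in addition $d=K-1$, the landscape is benign.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}. Part (i) covers the whole range \eqref{eq:old} and confirms the conjecture on $\tau$. The assumption $d\ge3$ is necessary. For $d=2$ and balanced classes, take all classifiers equal to $w$ and all features equal to some $h\perp w$. Then \eqref{eq:crit} holds with $A=0$ and $B=0$, and $\dot W^\top\dot H=0$ for all tangent directions. This is an SOCP with the non-optimal value $\log K$.

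\subsection{Global Landscape in the Minimal Dimension}

\begin{theorem}[Sharp Temperature Threshold]\label{thm:main}
Let $d=K-1$, and let the classes be balanced.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $K\ge100$ and $\tau\le K-1$, then for every $n\ge1$ each critical point of \eqref{eq:f} either is an \NC\ solution or has a direction of negative curvature.
\item If $K\ge3$ and $\tau>K-1$, there are $\varepsilon,\gamma>0$, depending only on $K$ and $\tau$, with the following property. For every $I\subset[N]$ with $1\le|I|\le\varepsilon N$, some local minimizer misclassifies exactly the samples in $I$ and satisfies $f\ge\min f+\gamma|I|/N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. To see where the threshold comes from, fix $W$ to be a simplex ETF. The Hessian of $\cL_k(W,\cdot)$ at $-w_k$ is then positive definite exactly when $\tau>K-1$, and (ii) follows by perturbation.

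Part (i) is harder, because trapped features deform the classifiers, and a deformed simplex can trap features at smaller $\tau$. We measure the deformation by a \emph{margin deficit} $\xi_k$ for each class. The first-order condition shows that large deficits require many trapped features. The second-order condition shows that many trapped features are unstable unless the deficits are larger still. Comparing the two over all classes gives $\max_k\xi_k=O(1/d)$. Comparing them class by class then excludes trapped features altogether.

\subsection{Spurious Local Minimizers in Lower Dimensions}

\begin{theorem}[Spurious Local Minimizers]\label{thm:low}
In each of the following cases, \eqref{eq:f} has a spurious local minimizer violating NC1 for all sufficiently large $n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $2\le d<K$, $\tau>d$ and $(\tau-d)^2\ge d+\tau\log K$, with $n_1=\dots=n_d=n$ and $n_{d+1}=\dots=n_K=2$.
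\item $d=2$, $K\ge3$ is odd, the classes are balanced, and $\tau$ is sufficiently large in terms of $K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:low}. We note three consequences and limitations.
\begin{itemize}[leftmargin=*]
\item \emph{The exact dimension threshold.} By Theorems~\ref{thm:general}(i) and~\ref{thm:low}(i), for $K\ge3$ and $d\ge2$ the landscape is benign for all temperatures and class sizes if and only if $d\ge K$. For $K\ge6$, Theorem~\ref{thm:main}(ii) includes temperatures allowed by \eqref{eq:old}. So the theorem of \cite{yaras} fails at $d=K-1$ even under its own bound on $\tau$.
\item \emph{Sharpness of variability collapse.} When $\log K=o(d)$, Theorem~\ref{thm:low}(i) applies from $\tau=(1+o(1))d$ onwards. For such $K>d$, the range of $\tau$ in Theorem~\ref{thm:general}(ii) is optimal up to a factor $2+o(1)$.
\item \emph{The assumption $K\ge100$.} It is used in the numerical estimates of Appendix~\ref{app:main}. For $4\le K<100$, our results decide every temperature outside the interval $(K-2)/2<\tau\le K-1$.
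\end{itemize}

\section{Conclusion \& Discussion}

For $d\ge\max\{K-1,3\}$, trapped features are the only obstruction to a benign landscape (Proposition~\ref{prop:cert}). One spare dimension removes them at every temperature. Without it, and with at least $100$ balanced classes, they can occur at an SOCP exactly when $\tau>K-1$.

\paragraph{Open questions.}
We expect Theorem~\ref{thm:main}(i) to hold for all $K\ge4$, but have not proved this. Our spurious minimizers come from a compactness argument, which gives no explicit sample size. For $3\le d\le K-2$ our examples use imbalanced classes, and we do not decide the balanced case in that range.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\paragraph{Organization of the appendices.}
Appendix~\ref{app:pre} contains two tools that hold for any number of classes. Appendices~\ref{app:general}, \ref{app:main} and~\ref{app:low} prove the three theorems in order.

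\section{Preliminaries}\label{app:pre}

\subsection{The Gibbs Variational Principle}

For every $h$ and every probability vector $q$ supported on $[K]\setminus\{k\}$,
\begin{equation}\label{eq:gibbs}
\log\sum_{j\ne k}e^{\tau\ip{w_j-w_k}{h}}\ \ge\ \Ent(q)-\tau\ip{w_k-Wq}{h}.
\end{equation}
Equality holds for $(k,h,q)=(y_i,h_i,q_i)$. At a critical point, \eqref{eq:lambda} therefore gives
\begin{equation}\label{eq:odds}
\log\frac{m_i}{1-m_i}=\Ent(q_i)-\tau\lambda_i .
\end{equation}
With $k=y_i$ and $q=q_i$, the right side of \eqref{eq:gibbs} is $\Ent(q_i)-\tau\lambda_i\ip{h_i}{h}$. Hence a regular feature is the unique minimizer of $\cL_{y_i}(W,\cdot)$ on the sphere. In particular, \emph{the regular features of a class coincide}.

\subsection{A Second-Order Inequality for Each Class}

At a critical point put $z_{ij}=\ip{w_j}{h_i}$, $t_i=z_{i,y_i}$ and $s_i=\sum_jq_{ij}z_{ij}$. By \eqref{eq:crit} and \eqref{eq:lambda},
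\begin{equation}\label{eq:ts}
\lambda_i=t_i-s_i,\qquad 1-\|Wq_i\|^2=2\lambda_it_i-\lambda_i^2=t_i^2-s_i^2,\qquad a_k=\sum_{y_i=k}m_it_i-\sum_im_iq_{ik}z_{ik}.
\end{equation}

\begin{lemma}\label{lem:class}
Let $(W,H)$ be an SOCP with $d\ge3$. Let $r\ge\tau/(d-1)$, $c=(d-2)/(d-1)$ and $D_i=\lambda_i+r(t_i^2-s_i^2)$. For every class $k$ and all $\beta_i\ge0$,
\begin{equation}\label{eq:class}
\sum_{y_i=k}m_i\big[t_i+r(1-t_i^2)-2c\beta_i+\beta_i^2D_i\big]+\sum_im_iq_{ik}\big[-z_{ik}+r(1-z_{ik}^2)\big]\ \ge\ 0 .
\end{equation}
Moreover, every sample is regular or trapped, and each trapped sample satisfies
\begin{equation}\label{eq:taulow}
\tau(2-|\lambda_i|)>d-1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta\in\R^d$ be standard Gaussian, and let $P_x$ be the orthogonal projection onto $x^\perp$. Take $\dot w_k=P_{w_k}\zeta$ and $\dot h_i=\beta_iP_{h_i}\zeta$ for $y_i=k$. Set all other components to zero.

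If $y_i=k$, bound the variance in \eqref{eq:Q} by the second moment about the $k$-th entry. Since $\ip{Wq_i-w_k}{\dot h_i}=0$, this moment equals
\begin{equation}\label{eq:var}
m_i\big[\ip{\dot w_k}{h_i}^2+\Var_{q_i}(W^\top\dot h_i)\big].
\end{equation}
Its expectation is at most $m_i[1-t_i^2+\beta_i^2(1-\|Wq_i\|^2)]$. If $y_i\ne k$, the expected variance is at most $m_iq_{ik}(1-z_{ik}^2)$. For $y_i=k$ we also have
\[
\mathbb E\|\dot w_k\|^2=d-1,\qquad \mathbb E\|\dot h_i\|^2=\beta_i^2(d-1),\qquad \mathbb E\ip{\dot w_k}{\dot h_i}=\beta_i(d-2+t_i^2)\ge\beta_i(d-2).
\]
Dividing $\mathbb E\,Q\ge0$ by $d-1$ and using \eqref{eq:ts} gives \eqref{eq:class}.

Since $c>0$, letting one $\beta_i\to\infty$ shows that $D_i>0$. By \eqref{eq:ts}, this excludes $\lambda_i=0$. If $\lambda_i=-\ell<0$, then
\begin{equation}\label{eq:D}
D_i=\ell\,[r(2-\ell)-1]-2r\ell(1+t_i).
\end{equation}
Taking $r=\tau/(d-1)$ gives \eqref{eq:taulow}.
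\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{prop}\label{prop:cert}
Let $(W,H)$ be an SOCP with $d\ge3$, and put $\sigma=\sum_im_i\lambda_i$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the classifiers lie in an affine hyperplane, then $(W,H)$ is a global minimizer.
\item If they do not and $d=K-1$, then $A-RB^{-1}R^\top=\sigma\pi\pi^\top$ for some $\pi\in\R^K$ with $\one^\top\pi=1$. If also $\cT=\emptyset$, then $(W,H)$ is a global minimizer.
\end{enumerate}
\end{prop}

\begin{proof}
Put $X=[W\ H]$ and $S=\left[\begin{smallmatrix}A&-R\\-R^\top&B\end{smallmatrix}\right]$. Then $XS=0$ by \eqref{eq:crit}. For feasible $X'$, the matrix $X'^\top X'-X^\top X$ has zero diagonal. Convexity in $W^\top H$ therefore gives
\[
f(X')-f(X)\ge\frac\tau{2N}\ip{S}{X'^\top X'-X^\top X}=\frac\tau{2N}\ip{S}{X'^\top X'}.
\]
So $S\succeq0$ implies global optimality. By Lemma~\ref{lem:class}, $B$ is invertible.

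(i) Let $v$ be a unit vector with $W^\top v=\kappa\one$. Then $v^\top HB=\kappa\one^\top R=0$, so $H^\top v=0$. Moving only $h_i$ along $v$ shifts all its logits equally, so $Q=m_i\lambda_i$ in this direction. Thus every $\lambda_i$ is positive, and $\tr A=\sigma>0$. Now $\kappa\tr A=v^\top WA\one=v^\top HR^\top\one=0$, so $\kappa=0$. Hence for every $x\in\R^{K+N}$ the direction $vx^\top$ is tangent, and $0\le Q(vx^\top)=x^\top Sx$.

(ii) The classifiers are affinely independent, so $\ker W$ is spanned by a vector $\pi$ with $\one^\top\pi=1$. The symmetric matrix $T=A-RB^{-1}R^\top$ satisfies $WT=0$ by \eqref{eq:crit}, so it is a multiple of $\pi\pi^\top$. The multiple is $\one^\top T\one=\tr A=\sigma$. If $\cT=\emptyset$, then $B\succ0$ and $T\succeq0$. As $T$ is the Schur complement of $B$ in $S$, we get $S\succeq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $d\ge K$, any $K$ points lie in an affine hyperplane, and Proposition~\ref{prop:cert}(i) applies. If $\tau\le(d-1)/2$, Lemma~\ref{lem:class} shows that all samples are regular, which gives NC1. For $d=K-1$, Proposition~\ref{prop:cert} then gives global optimality.
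\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Proposition~\ref{prop:cert}, part (i) follows once we derive a contradiction from the following assumptions, which are in force in Sections~\ref{sec:def}--\ref{sec:contra}:
\begin{quote}
The classes are balanced, $d=K-1\ge99$, $\tau\le d$, and $(W,H)$ is an SOCP with affinely independent classifiers and $\cT\ne\emptyset$.
\end{quote}
We use Lemma~\ref{lem:class} with $r=d/(d-1)$. We write $\ls=1+1/d$, which is the value of $\lambda_i$ at an \NC\ solution. The numerical constants below are rounded from the worst case $d=99$, that is, from $\ls\le\frac{100}{99}$, $r\le\frac{99}{98}$ and $c\ge\frac{97}{98}$.

\subsection{Margin Deficits and Trapped Features}\label{sec:def}

Let $u_k$ be the uniform distribution on $[K]\setminus\{k\}$, and put $\rho_i=\|q_i-u_{y_i}\|$. The \emph{margin deficit} of class $k$ is
\[
\xi_k=\max_q\Big\{\ls-\|w_k-Wq\|-\tfrac1\tau\KL(q\|u_k)\Big\}\le\ls ,
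\]
where $q$ ranges over distributions on $[K]\setminus\{k\}$. Let $\bar w$ be the mean of all classifiers. Then $w_k-Wu_k=\ls(w_k-\bar w)$ and $\sum_k\|w_k-\bar w\|^2\le K$. The choice $q=u_k$, with the Cauchy--Schwarz and triangle inequalities, gives
\begin{equation}\label{eq:xi}
\sum_k\xi_k\ge0,\qquad \|Wu_k\|\ge\frac1d-\xi_k .
\end{equation}
If $i\in\cG$ and $y_i=k$, then \eqref{eq:gibbs} at $h=h_i$ and \eqref{eq:odds} show that $q_i$ attains the maximum defining $\xi_k$. Therefore
\begin{equation}\label{eq:good}
\lambda_i\le\ls-\xi_k,\qquad m_i=m(\xi_k),\qquad\text{where}\quad m(x):=\frac{de^{-\tau(\ls-x)}}{1+de^{-\tau(\ls-x)}} .
\end{equation}
For $i\in\cT$ put $\ell_i=-\lambda_i$ and $\delta_i=\ls-\ell_i$. Equations \eqref{eq:D} and \eqref{eq:taulow} become
\begin{equation}\label{eq:Dbad}
0<D_i=r\ell_i\delta_i-2r\ell_i(1+t_i),\qquad \tau>\frac{d}{1+r\delta_i}.
\end{equation}
In particular $\delta_i>0$. Also $m_i\ge1/2$ by \eqref{eq:odds}, so $m_i/\ell_i\ge0.49$.

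\begin{lemma}\label{lem:trap}
If $i\in\cT$ and $y_i=k$, then
\[
\delta_i\le1.13\,\xi_k,\qquad \rho_i\le1.15\,\xi_k+\frac1d,\qquad \ls^2-\ell_i^2+\ls\rho_i^2\le2.35\,\xi_k .
\]
\end{lemma}

\begin{proof}
Drop the index $i$ and regard $q$ as a positive vector in $\R^d$. Put
\[
\eta=\max\{\delta,\xi_k\}\in(0,\ls],\qquad b=\frac{d^2}{\sum_j1/q_j}\in(0,1],\qquad \alpha=1-b .
\]

\emph{Step 1: $\alpha\le r\eta$.} Let $U\in\R^{(d-1)\times d}$ have as columns the projections of $w_j-w_k$, $j\ne k$, onto $h^\perp$. By \eqref{eq:lambda}, $Uq=0$. When only $h$ moves, \eqref{eq:var} is the exact variance, so $Q\ge0$ gives $U\diag(q)U^\top\succeq(\ell/\tau)I$. Hence $V=U\diag(q)^{1/2}$ has $d-1$ singular values at least $\sqrt{\ell/\tau}$, and its kernel is spanned by the unit vector $\sqrt q$. Thus $V^\top V\succeq(\ell/\tau)(I-\sqrt q\sqrt q^\top)$, that is,
\[
U^\top U\succeq\frac\ell\tau\big(\diag(q)^{-1}-\one\one^\top\big).
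\]
Take the inner product with $\frac1d(I-\frac1d\one\one^\top)$. The left side is at most $\frac1d\sum_{j\ne k}\|w_j-Wu_k\|^2=1-\|Wu_k\|^2$. The right side equals $\ell(d-1)/(\tau b)$. Since $\tau\le d$, we obtain $\ell\le rb(1-\|Wu_k\|^2)$.

By \eqref{eq:xi}, $\|Wu_k\|^2\ge\frac2d\|Wu_k\|-\frac1{d^2}\ge\frac1{d^2}-\frac{2\eta}d$. As $r(1-d^{-2})=\ls$, it follows that $\ell\le b\ls+2\eta/(d-1)$. Therefore $\alpha\ls\le\delta+2\eta/(d-1)\le r\ls\eta$.

\emph{Step 2: $q$ is close to uniform.} The numbers $x_j=dq_j\in(0,d]$ have mean $1$ and harmonic mean $b$. Hence
\[
\frac1d\sum_j(x_j-b)=\alpha=\frac1d\sum_j\frac{(x_j-b)^2}{x_j}.
\]
This gives $\rho^2\le d^{-2}\sum_j(x_j-b)^2\le\alpha\max_jq_j\le\alpha(1/d+\rho)$, and so
\begin{equation}\label{eq:rho}
\rho^2\le\alpha^2+2\alpha/d .
\end{equation}
Next, for $0<x\le d$ we claim that
\[
x\log x\le(x-b)+(1+\log d)\frac{(x-b)^2}x .
\]
Note that $\log x\le\log(x/b)\le(x-b)/b$. For $x<b$ this gives $x\log x\le(x-b)+(x-b)^2/b$, which suffices. For $x\ge b$, write $x=(x-b)^2/x+b(2x-b)/x$, and bound $\log x$ by $\log d$ on the first term and by $(x-b)/b$ on the second. Averaging the claim over the $x_j$ gives $\KL(q\|u_k)\le(2+\log d)\alpha$.

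\emph{Step 3: conclusion.} We also have $\KL(q\|u_k)\le\log d$. By the definition of $\xi_k$ and \eqref{eq:Dbad},
\[
\eta-\xi_k\le\frac{\KL(q\|u_k)}\tau\le\frac{(1+r\eta)\KL(q\|u_k)}d\le\frac{2+2\log d}{d-1}\,\eta\le0.1142\,\eta .
\]
Thus $\eta\le1.13\,\xi_k$, which proves the first bound. The second follows from $\rho\le\alpha+1/d$. For the third, $\ls^2-\ell^2=2\ls\delta-\delta^2\le2\ls\eta-\eta^2$. Together with \eqref{eq:rho} this gives
\[
\ls^2-\ell^2+\ls\rho^2\le\eta\big[2\ls+(\ls r^2-1)\ls+2\ls r/d\big]\le2.073\,\eta\le2.35\,\xi_k .\qedhere
\]
\end{proof}

\subsection{First- and Second-Order Optimality Conditions}

\begin{lemma}\label{lem:two}
We have
\begin{align}
0.9\sum_{i\in\cT}\frac{m_i}{\ell_i\delta_i}&\le2.13\sum_{i\in\cG}m_i\lambda_i,\label{eq:second}\\
\sum_{i\in\cG}m_i\,\frac{\ls^2-\lambda_i^2+\ls\rho_i^2}{\lambda_i}&\le2.35\sum_{i\in\cT}\frac{m_i\,\xi_{y_i}}{\ell_i}.\label{eq:first}
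\end{align}
\end{lemma}

\begin{proof}
Sum \eqref{eq:class} over $k$ and use $\sum_kq_{ik}z_{ik}^2\ge s_i^2$. This gives $\sum_im_i\Theta_i\ge0$ where, omitting the index $i$,
\begin{align*}
\Theta&=\lambda+r(2-t^2-s^2)-2c\beta+\beta^2D\\
&=2\lambda+(\beta^2-1)D+2r(1-s^2)-2c\beta\\
&=(1+\beta^2)D+2r(1-t^2)-2c\beta .
\end{align*}
For a regular sample take $\beta=r/c=d/(d-2)$. Since $D\le(1+2r)\lambda$, the second expression gives $\Theta\le2.13\lambda$.

For a trapped sample put $\bar D=r\ell\delta\le r\ls^2/4\le0.258$ and take $\beta=c/\bar D$. Since $\ell\delta^2\le\ls^3/4<0.26$, we have $\beta^2\ell\ge2$. The third expression, \eqref{eq:Dbad} and $1-t^2\le2(1+t)$ give
\[
\Theta\le\bar D-\frac{c^2}{\bar D}+2r(1+t)(2-\beta^2\ell)\le-\frac{c^2-\bar D^2}{r\ell\delta}\le-\frac{0.9}{\ell\delta}.
\]
This proves \eqref{eq:second}.

Since $\ell_i^2\delta_i<0.26$, \eqref{eq:second} implies $\sum_{\cT}m_i\ell_i\le0.62\sum_{\cG}m_i\lambda_i$. Hence $\sigma\ge0$. Take traces in Proposition~\ref{prop:cert}(ii), and use $\|e_{y_i}-q_i\|^2=\ls+\rho_i^2$ and $\|\pi\|^2\ge1/K$:
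\[
\sum_im_i\frac{\ls+\rho_i^2}{\lambda_i}=\sigma(1-\|\pi\|^2)\le\frac1\ls\sum_im_i\lambda_i .
\]
Multiply by $\ls$, separate regular from trapped samples, and apply Lemma~\ref{lem:trap}. This gives \eqref{eq:first}.
\end{proof}

\subsection{Excluding Trapped Features}\label{sec:contra}

Put $\xi=\max_k\xi_k$, which is positive by Lemma~\ref{lem:trap}, and put $\tau'=0.999\,\tau$. By \eqref{eq:taulow} we have $\tau>(d-1)/2$, so $m(3/4)\le de^{-(d-1)/8}<10^{-3}$. Since $(\log m)'=\tau(1-m)$,
\begin{equation}\label{eq:m}
m(x)<10^{-3}\quad\text{and}\quad(\log m)'(x)\ge\tau'\qquad\text{for all }x\le3/4 .
\end{equation}
Lemma~\ref{lem:trap} also gives, for $i\in\cT$ and any $x\ge\xi_{y_i}$,
\begin{equation}\label{eq:surplus}
3x^2\cdot\frac{0.9\,m_i}{\ell_i\delta_i}-2.35\,\frac{m_i\xi_{y_i}}{\ell_i}\ \ge\ 0.49\Big(\frac{2.7}{1.13}-2.35\Big)x\ \ge\ 0.019\,x .
\end{equation}

\begin{prop}\label{prop:small}
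We have $\xi<4.4/d$ and $\tau'>0.92\,d$.
\end{prop}

\begin{proof}
Put $\Omega=6.4\,\xi^2$ and $\theta=\ls\big(1-(1+\Omega)^{-1/2}\big)$. From $\xi\le\ls$ we get $2(1+\Omega)\le15.1$ and $\theta<0.65$. Also $\theta\le\ls\Omega/2\le3.24\,\xi^2$. Add $3\xi^2$ times \eqref{eq:second} to \eqref{eq:first}, and use \eqref{eq:surplus}:
\[
\sum_{i\in\cG}m_i\Big[\frac{\ls^2}{\lambda_i}-(1+\Omega)\lambda_i\Big]+0.019\,\xi\,|\cT|\le0 .
\]
The bracket equals $(1+\Omega)[(\ls-\theta)^2/\lambda_i-\lambda_i]$, which is at least $2(1+\Omega)(\ls-\theta-\lambda_i)$. With $\chi(x)=m(x)(x-\theta)$, \eqref{eq:good} now gives
\[
\sum_{i\in\cG}\chi(\xi_{y_i})+10^{-3}\xi\,|\cT|\le0 .
\]
Let $\tilde\xi_k=\min\{\xi_k,3/4\}$. Then $\chi(\tilde\xi_k)\le\chi(\xi_k)$, and $\chi(\tilde\xi_k)\le10^{-3}\xi$ by \eqref{eq:m}. So each sample of class $k$, regular or trapped, contributes at least $\chi(\tilde\xi_k)$. Because the classes are balanced, $\sum_k\chi(\tilde\xi_k)\le0$. By \eqref{eq:m}, $\chi(x)\ge m(\theta)(x-\theta)e^{\tau'(x-\theta)}$ for all $x\le3/4$, on both sides of $\theta$. Therefore
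\begin{equation}\label{eq:g}
\sum_kg_ke^{g_k}\le0,\qquad\text{where } g_k=\tau'(\tilde\xi_k-\theta).
\end{equation}
Let $g=\max_kg_k$. We use \eqref{eq:g} twice.

First, $xe^x\ge-1/e$ gives $ge^g\le d/e$. Since $d\ge99$, this forces $g<0.027\,d$, and hence $g/\tau'<0.055$. As $\theta+0.055<3/4$, no $\xi_k$ was truncated, and $\xi-\theta<0.055$. As a function of $\xi$, $\theta$ has derivative at most $2\ls\sqrt{6.4/27}<1$, so $\xi-\theta$ is increasing. At $\xi=0.075$ it is at least $0.075-3.24(0.075)^2>0.056$. Thus $\xi<0.075$. It follows that $\xi-\theta\ge0.757\,\xi$. By \eqref{eq:Dbad} and Lemma~\ref{lem:trap}, it also follows that $\tau'>0.92\,d$.

Second, $xe^x\ge x$, and $\sum_kg_k\ge-K\tau'\theta$ by \eqref{eq:xi}. So \eqref{eq:g} gives $g(e^g-1)\le K\tau'\theta$. Since $g\ge0.757\,\tau'\xi>0$,
\[
\frac{e^g-1}g\le\frac K{\tau'}\cdot\frac{3.24}{0.757^2}<6.3<\frac{e^3-1}3 .
\]
Hence $g<3$, and $\xi<3/(0.757\cdot0.92\,d)<4.4/d$.
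\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Proposition~\ref{prop:small} and Lemma~\ref{lem:trap}, every trapped sample has $\ell_i\delta_i\le0.051$ and $\rho_i\le6.1/d$.

Apply \eqref{eq:class} with $\beta_i=0$ on $\cG$ and $\beta_i=c/(r\ell_i\delta_i)$ on $\cT$. For all real $x$ we have $x+r(1-x^2)\le r+1/(4r)\le1.26$. For a trapped sample, the first bracket in \eqref{eq:class} is therefore at most $1.26-c^2/(r\ell_i\delta_i)\le-0.9/(\ell_i\delta_i)$. Thus, for each $k$,
\begin{equation}\label{eq:local}
0.9\sum_{i\in\cT,\ y_i=k}\frac{m_i}{\ell_i\delta_i}\le1.26\Big[n\,m(\xi_k)+\sum_im_iq_{ik}\Big].
\end{equation}
Define weights $\omega_k=3\max\{\xi_k,0\}^2$, and set
\[
\Sigma=\sum_k\omega_k,\quad M=\sum_km(\xi_k),\quad E=\sum_km(\xi_k)\omega_k>0,\quad\Gamma=\sum_km(\xi_k)\xi_k .
\]
Multiply \eqref{eq:local} by $\omega_k$, sum over $k$, add \eqref{eq:first}, and move the right side of \eqref{eq:first} to the left. A regular sample of class $k$ contributes at least $2m(\xi_k)\xi_k+m_i\rho_i^2/2$ on the left, by \eqref{eq:good}, $(\ls^2-\lambda_i^2)/\lambda_i\ge2(\ls-\lambda_i)$ and $\lambda_i\le2$. A trapped sample contributes at least $0.019\,\xi_k\ge2m(\xi_k)\xi_k$, by \eqref{eq:surplus} and \eqref{eq:m}. Hence
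\begin{equation}\label{eq:final}
2n\Gamma+\frac12\sum_{i\in\cG}m_i\rho_i^2\le1.26\,nE+1.26\sum_im_i\ip{q_i}{\omega}.
\end{equation}

We bound the last sum using $\ip{q_i}{\omega}\le\Sigma/d+\rho_i\|\omega\|$. For $i\in\cG$, the bound $\|\omega\|^2\le3\xi^2\Sigma\le0.6\,\Sigma/d$ gives
\[
1.26\ip{q_i}{\omega}\le1.26\,\Sigma/d+\rho_i^2/2+0.8\|\omega\|^2\le\rho_i^2/2+1.8\,\Sigma/d .
\]
For $i\in\cT$, the bound $\|\omega\|\le\Sigma$ gives $1.26\ip{q_i}{\omega}\le9\,\Sigma/d$. Next, $\sum_{\cG}m_i\le nM$, and \eqref{eq:second} gives $\sum_{\cT}m_i\le0.051\cdot\frac{2.13}{0.9}\cdot2nM\le nM/4$. Finally, $M\Sigma\le KE$ by Chebyshev's sum inequality, because $m(\xi_k)$ and $\omega_k$ are both nondecreasing in $\xi_k$. So \eqref{eq:final} yields
\[
2\Gamma\le1.26\,E+(1.8+2.25)\frac KdE<6E .
\]

On the other hand, \eqref{eq:xi}, \eqref{eq:m} and the inequality $1-e^{-x}\ge x/(1+x)$ for $x\ge0$ give
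\[
\Gamma\ge\sum_k\big(m(\xi_k)-m(0)\big)\xi_k\ge\sum_{\xi_k>0}m(\xi_k)\,\xi_k\big(1-e^{-\tau'\xi_k}\big)\ge\frac E{3(\xi+1/\tau')}\ge\frac{dE}{16.5}\ge6E .
\]
Since $E>0$, this is the required contradiction.
\end{proof}

\subsection{Local Minimizers above the Threshold}

We now drop the standing assumptions, and fix any $d\ge2$, $K$ and $\tau$. Put $\phi_k(W)=\min_h\cL_k(W,h)$. Here and below, $h$ ranges over unit vectors. For a probability vector $\mu$ put $F_\mu=\sum_k\mu_k\phi_k$. We say that $W$ has a \emph{trap of radius $\varrho\in(0,2)$ for class $k$} if
\begin{equation}\label{eq:trap}
\cL_k(W,-w_k)<\min_{\|h+w_k\|=\varrho}\cL_k(W,h)\qquad\text{and}\qquad\min_{\|h+w_k\|\le\varrho}\cL_k(W,h)>\phi_k(W).
\end{equation}

\begin{lemma}\label{lem:perturb}
Suppose that every minimizer of $F_\mu$ has a trap of radius $\varrho$ for every class in a set $J$. Then there are $\varepsilon,\gamma>0$ with the following property. Suppose that $\sum_k|n_k/N-\mu_k|\le\varepsilon$, and that $I$ is a set of at most $\varepsilon N$ samples with labels in $J$. Then $f$ has a local minimizer at which
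\begin{itemize}[leftmargin=*]
\item $\|h_i+w_{y_i}\|<\varrho$ and $\cL_{y_i}(W,h_i)\ge\phi_{y_i}(W)+\gamma$ for $i\in I$;
\item $\cL_{y_i}(W,h_i)=\phi_{y_i}(W)$ for $i\notin I$.
\end{itemize}
In particular, $f\ge\min f+\gamma|I|/N$ there. By decreasing $\varepsilon$, we can make $W$ arbitrarily close to the set of minimizers of $F_\mu$.
\end{lemma}

\begin{proof}
By continuity and compactness, both inequalities in \eqref{eq:trap} hold with some margin $\gamma>0$, for all $k\in J$, on a neighborhood of the minimizers of $F_\mu$. Minimize $f$ over the compact set
\[
\mathcal U=\{(W,H):\ \|h_i+w_{y_i}\|\le\varrho\text{ for all }i\in I\}.
\]
The losses lie in $[0,C]$ with $C=\log K+2\tau$. For each $W$, the minimum of $f$ over the admissible $H$ is therefore within $2C\varepsilon$ of $F_\mu(W)$. So the minimizer has $F_\mu(W)\le\min F_\mu+4C\varepsilon$, and for small $\varepsilon$ its classifier lies in the neighborhood. Each feature minimizes its own loss over its admissible set. By the first inequality in \eqref{eq:trap}, no constraint of $\mathcal U$ is active, so we have a local minimizer of $f$. The second inequality gives the gap $\gamma$.
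\end{proof}

Call $W$ a \emph{pyramid with offset $s\in[0,1)$} if $K>d$ and the following holds for some unit vector $v$. Exactly $d$ classifiers have the form $sv+\sqrt{1-s^2}\,x_j$, where $x_1,\dots,x_d$ is a simplex ETF in $v^\perp$. All other classifiers equal the \emph{apex} $-v$.

\begin{lemma}\label{lem:pyramid}
Consider a compact family of pyramids, each satisfying $\tau(1-s)>d-1$. For every sufficiently small $\varrho$, each of them has a trap of radius $\varrho$ for each class at its apex.
\end{lemma}

\begin{proof}
Let $w_k=-v$ and $h=v$. Let $p$ be the softmax vector, and let $P>0$ be its total mass on the $d$ classifiers of the base. Then $w_k-Wp=-P(1+s)v$, so $v$ is a critical point of $\cL_k(W,\cdot)$. Since $\frac1d\sum_jx_jx_j^\top=I/(d-1)$ on $v^\perp$, formula \eqref{eq:Q} shows that the Hessian at $v$ is
\[
\tau P\Big[\frac{\tau(1-s^2)}{d-1}-(1+s)\Big]I\succ0 .
\]
Moreover, $\cL_k(W,v)>\log K>\cL_k(W,-v)$. Both statements hold uniformly over the family, so Taylor's theorem gives \eqref{eq:trap}.
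\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For uniform $\mu$ and $d=K-1$, the minimizers of $F_\mu$ are the simplex ETFs. With any vertex as apex, a simplex ETF is a pyramid with offset $1/d$. The condition $\tau(1-1/d)>d-1$ is the same as $\tau>K-1$. So Lemmas~\ref{lem:perturb} and~\ref{lem:pyramid} apply with $J=[K]$.

At a simplex ETF, $w_k$ is the unique minimizer of $\cL_k(W,\cdot)$ and is classified correctly with a positive margin, whereas $-w_k$ is strictly misclassified. By compactness, for small $\varrho$ and $\varepsilon$ the misclassified samples are exactly those in $I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

In both parts we apply Lemma~\ref{lem:perturb} with $I$ consisting of one sample of class $K$. For large $n$, this gives a spurious local minimizer at which two samples of class $K$ have different losses, so NC1 fails. It remains to show that the minimizers of $F_\mu$ have traps of a common radius for class $K$.

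\begin{proof}[Proof of (i)]
Let $\mu$ be uniform on $[d]$. This is the limit of the class proportions as $n\to\infty$. Let $W$ minimize $F_\mu$, and let $h_k$ attain $\phi_k(W)$ for $k\le d$. Let $\bar w$ and $\bar h$ be the means of $w_k$ and $h_k$ over $k\le d$, and let $\tilde w$ be the mean of $w_j$ over $j>d$. Write $\|\bar w\|=\sin\varphi$ and $\|\bar h\|=\sin\psi$, with $\varphi,\psi\in[0,\pi/2]$. By Cauchy--Schwarz,
\[
C:=\frac1d\sum_{k\le d}\ip{w_k-\bar w}{h_k-\bar h}\le\cos\varphi\cos\psi .
\]
Consider the margins $\ip{w_k-w_j}{h_k}$ with $k\le d$ and $j\ne k$. Their averages over the pairs with $j\le d$ and with $j>d$ are, respectively,
\[
\frac d{d-1}C\le\kappa_1:=\frac d{d-1}\cos\varphi\cos\psi,\qquad C+\ip{\bar w-\tilde w}{\bar h}\le\kappa_2:=\cos(\varphi-\psi)+\sin\psi .
\]
The loss is a symmetric, strictly convex and strictly decreasing function of its $K-1$ margins. Jensen's inequality gives
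\begin{equation}\label{eq:jensen}
F_\mu(W)\ge\log\big(1+(d-1)e^{-\tau\kappa_1}+(K-d)e^{-\tau\kappa_2}\big).
\end{equation}
For any pair of angles, the right side is the loss of the configuration $w_k=\sin\varphi\,v+\cos\varphi\,x_k$, $h_k=\sin\psi\,v+\cos\psi\,x_k$ for $k\le d$, and $w_j=-v$ for $j>d$. Hence all the inequalities above are equalities, and $(\varphi,\psi)$ minimizes the right side of \eqref{eq:jensen}.

We have $\varphi\le\psi$, since otherwise exchanging the angles preserves $\kappa_1$ and increases $\kappa_2$. We have $\psi>0$, since the derivative in $\psi$ at $(0,0)$ is negative. Comparison with $(0,0)$ gives $e^{-\tau\kappa_1}<Ke^{-\tau}$. Therefore
\[
\cos^2\varphi\ge\cos\varphi\cos\psi>\frac{d-1}d\Big(1-\frac{\log K}\tau\Big)\ge1-\Big(1-\frac{d-1}\tau\Big)^2>0 ,
\]
where the third inequality is equivalent to $(\tau-d)^2\ge d+\tau\log K$. Thus $\tau(1-\sin\varphi)>d-1$.

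Put $v=\bar h/\|\bar h\|$. The equality cases give $\bar w=\sin\varphi\,v$, $w_j=-v$ for $j>d$, and $w_k-\bar w=\frac{\cos\varphi}{\cos\psi}(h_k-\bar h)$ for $k\le d$. Equality in Jensen's inequality gives $\ip{w_k-w_j}{h_k-h_j}=2\kappa_1$ for distinct $j,k\le d$. So the $h_k$ are the vertices of a regular simplex. Since they are equidistant from both $\bar h$ and the origin, $h_k-\bar h\perp v$. Hence $W$ is a pyramid with offset $\sin\varphi$. The minimizers of $F_\mu$ form a compact set, so Lemma~\ref{lem:pyramid} applies.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\mu$ be uniform on $[K]$. As $\tau\to\infty$, the minimizers of $F_\mu$ approach the set of regular $K$-gons. This is due to Jiang et al.\ \cite[Lemma 3.1, Theorems 3.2 and 3.3]{jiang}; we include a short argument.

Let $W$ be a minimizer with optimal features $h_k$, and let $\kappa=\min_{j\ne k}\ip{w_k-w_j}{h_k}$. Comparison with the regular $K$-gon gives $\frac1K\log(1+e^{-\tau\kappa})\le Ke^{-2\tau\sin^2(\pi/K)}$, so $\kappa\ge2\sin^2(\pi/K)-o(1)$. Once $\kappa>0$, each $h_k$ is closer to $w_k$ than to any other classifier, so the two families have the same cyclic order. For neighbors $j$ and $k$,
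\[
2\kappa\le\ip{w_k-w_j}{h_k-h_j}\le\tfrac14\big(\|w_k-w_j\|+\|h_k-h_j\|\big)^2 .
\]
The mean of the two perimeters is thus at least $2K\sin(\pi/K)-o(1)$. Among inscribed $K$-gons, only the regular ones attain the maximal perimeter $2K\sin(\pi/K)$. This proves the claim.

The function $\cL_k/\tau$ differs by at most $(\log K)/\tau$ from $\Lambda_k(W,h)=\max_j\ip{w_j-w_k}{h}$, whose minimum over $h$ is $0$. Let $W$ be a regular $K$-gon. Since $K$ is odd, $-w_k$ lies midway between two adjacent vertices. If $h$ makes an angle $\varphi\in[0,\frac\pi{2K}]$ with $-w_k$, then
\[
\Lambda_k(W,h)=\cos\Big(\frac\pi K-\varphi\Big)+\cos\varphi=2\cos\frac\pi{2K}\,\cos\Big(\frac\pi{2K}-\varphi\Big).
\]
This is positive and strictly increasing in $\varphi$. So $\Lambda_k$ satisfies both inequalities in \eqref{eq:trap} with $\varrho=2\sin\frac\pi{4K}$. By uniform convergence, so does $\cL_k$ at every minimizer of $F_\mu$ once $\tau$ is large.
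\end{proof}

\end{document}
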